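# A Short Convergence Proof for Latent Maximum Entropy Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Wang, Rosenfeld, Zhao and Schuurmans for EM with nested iterative scaling. For nonnegative features, whenever the iteration is defined, each EM iteration does not decrease the likelihood, and every limit point interior to the parameter domain is stationary. The proof shows that the scaling steps vanish near a limit point, and then takes the limit in the update equation.

## 1 Introduction

Log-linear models are often fitted to data in which some variables are hidden. The latent maximum entropy (LME) principle of Wang, Rosenfeld, Zhao and Schuurmans [7] leads to such models. Their training algorithm, LME-EM, performs $K$ updates of generalized iterative scaling (GIS) [2] or improved iterative scaling (IIS) [3] inside each step of EM [4]. Their main theorem says that the likelihood increases monotonically and that limit points are stationary. A later paper [8] states it for the inner iterates as well.

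However, the proof in [7] passes through Wu's theory of closed maps [9]. The simplest argument we know of is that of Riezler [6], which is written for $K=1$ and proceeds by maximizing an auxiliary function. In this paper, we obtain the theorem directly from the update equation. One argument covers GIS and IIS, every $K$, nonnegative features that may be unbounded, and the limit points of inner and outer iterates that are interior to the parameter domain. We first describe what the earlier proofs require, then define the algorithm and prove the theorem.

## 2 Motivation

Della Pietra, Della Pietra and Lafferty [3] analyzed IIS through an auxiliary function $A$, a lower bound on the likelihood gained by an arbitrary step. Riezler [6, Appendix A] carried their method over to incomplete data. After establishing the bound, this method uses four further facts: the update maximizes $A$; $A$ vanishes at the zero step; $A$ has the same derivative there as the likelihood; and $A$ is continuous. It deduces that the zero step maximizes $A$ at a limit point, and then differentiates. Razaviyayn, Hong and Luo [5, Theorem 1] give this argument in abstract form. The proof in [7] also uses $A$, but concludes by Wu's theorem, which calls for a closed update map and compact level sets of the likelihood. Compactness can fail in simple models.

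**Example:** As in [7], let $Y$ be a person's height and let $C\in\{1,2\}$ be a hidden class. Iterative scaling needs nonnegative features, so for $k=1,2$ we take

$$\mathbf 1_{\{c=k\}},\qquad y^2\,\mathbf 1_{\{c=k\}},\qquad (y+1)^2\,\mathbf 1_{\{c=k\}},$$

with weights $\alpha_k,\beta_k,\gamma_k$. The resulting models are the mixtures of two Gaussians. Adding the same constant to $\alpha_1$ and $\alpha_2$ leaves the model unchanged, so no nonempty level set is compact.

Our proof needs neither compactness nor the four facts about $A$, because it looks only at the step actually taken. Substituting the update equation into the usual lower bound removes the data from it. What remains is an explicit nonnegative measure of the size of the step. The steps therefore vanish near a limit point, and the update equation with a zero step is the stationarity equation.

The three convexity inequalities that we use are those of [3, 4, 6]. Bounding a step by the gain it produces is also a familiar device: the GIS analysis of [2] bounds the gain below by a divergence, and a condition of this kind appears in [9]. Our contribution is the shorter route from these ingredients to the theorem.

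## 3 The Training Algorithm

Let $\mu$ be a $\sigma$-finite measure on the space $\mathcal X$ of complete data. Let $f=(f_1,\dots,f_N)$ be measurable features with values in $[0,\infty)$. A feature that vanishes $\mu$-almost everywhere has no well-defined update, so we exclude such features.

Let $\tilde p$ be the empirical distribution of a finite sample. For each observed $y$, let $\mu_y\neq0$ be the reference measure on the complete data compatible with $y$. For discrete observations this is a restriction of $\mu$, and in the example it is counting measure on $\{y\}\times\{1,2\}$. Define

$$Z(\lambda)=\int e^{\lambda\cdot f}\,d\mu,\qquad Z_y(\lambda)=\int e^{\lambda\cdot f}\,d\mu_y,$$

and let $\Omega\subseteq\mathbb R^N$ be the set on which all these integrals are finite. For $\lambda\in\Omega$, write $E_\lambda$ and $E_\lambda[\,\cdot\mid y]$ for expectation under $e^{\lambda\cdot f}\mu/Z(\lambda)$ and $e^{\lambda\cdot f}\mu_y/Z_y(\lambda)$. The loglikelihood is

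$$L(\lambda)=\sum_y\tilde p(y)\log Z_y(\lambda)-\log Z(\lambda). \tag{1}$$

For IIS put $w=\sum_i f_i$. For GIS let $w$ be a constant with $w\ge\sum_i f_i$; a slack feature, if one is used, is counted among the $f_i$. In both cases define

$$\eta_i(\lambda)=\sum_y\tilde p(y)\,E_\lambda[f_i\mid y],\qquad m_i(\lambda,t)=E_\lambda\big[f_i\,e^{tw}\big].$$

At an interior point $\lambda^*$ of $\Omega$, we may take limits and derivatives under these integrals. Indeed, choose $r>0$ with $\lambda^*+3r\mathbf 1\in\Omega$. For $\|\lambda-\lambda^*\|_\infty\le r$ and $|t|\le r$, both $e^{\lambda\cdot f}$ and $f_ie^{\lambda\cdot f+tw}$ are at most a constant times the integrable function $e^{(\lambda^*+3r\mathbf 1)\cdot f}$. By dominated convergence, $L$, $\eta$ and $E_\lambda[g]$ for bounded $g$ are continuous at $\lambda^*$, each $m_i$ is continuous at $(\lambda^*,0)$, and

$$\frac{\partial L}{\partial\lambda_i}(\lambda^*)=\eta_i(\lambda^*)-m_i(\lambda^*,0). \tag{2}$$

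The LME constraints say that the right side of (2) is zero for every $i$.

Fix $K\ge1$. We number all the scaling iterates consecutively as $\theta_0,\theta_1,\dots$, so that the $j$th EM iterate is $\lambda^{(j)}=\theta_{jK}$.

**LME-EM:**

**E step**, compute $\eta(\lambda^{(j)})$;

**M step**, for $n=jK,\dots,jK+K-1$, set $\theta_{n+1}=\theta_n+\delta_n$, where

$$m_i(\theta_n,\delta_{n,i})=\eta_i(\lambda^{(j)}),\qquad i=1,\dots,N. \tag{3}$$

For constant $w$, Eq. (3) gives the GIS formula $\delta_{n,i}=w^{-1}\log\big(\eta_i(\lambda^{(j)})/E_{\theta_n}f_i\big)$. An *LME-EM sequence* is a sequence in $\Omega$ generated in this way. In particular, its E steps are finite and its steps $\delta_n$ are real vectors.

## 4 Convergence

**Theorem:** In the setting of Section 3, every LME-EM sequence satisfies $L(\lambda^{(j+1)})\ge L(\lambda^{(j)})$ for all $j$. Every limit point of $\{\theta_n\}$, and in particular of $\{\lambda^{(j)}\}$, that is interior to $\Omega$ belongs to

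$$\Gamma=\{\lambda\in\operatorname{int}\Omega:\ \nabla L(\lambda)=0\}.$$

**Proof:** Put $a_i=f_i/w$, with $a_i=0$ where $w=0$, so that $a_i\ge0$ and $\sum_i a_i\le1$. The function $\psi(v)=\int_0^v se^{-s}\,ds$ is increasing on $[0,\infty)$ and takes values in $(0,1)$ for $v>0$. For every real $u$,

$$ue^u+1-e^u=\int_0^u se^s\,ds\ \ge\ \psi(|u|).$$

We measure the size of the $n$th step by

$$G_n=\sum_i E_{\theta_n}\big[a_i\,\psi(|\delta_{n,i}|\,w)\big]\ \ge\ 0 .$$

First, we show that the likelihood gains at least the sum of these sizes. Fix $j$ and write $\eta=\eta(\lambda^{(j)})$. For an update $n$ in this M step, put $u_i=\delta_{n,i}w$. Then $\delta_n\cdot f=\sum_i a_iu_i$, and (3) gives $\delta_n\cdot\eta=E_{\theta_n}\sum_i a_iu_ie^{u_i}$. Hence

$$\begin{aligned}
\delta_n\cdot\eta-\log\frac{Z(\theta_{n+1})}{Z(\theta_n)}
&\ge E_{\theta_n}\Big[\sum_i a_iu_ie^{u_i}+1-e^{\sum_i a_iu_i}\Big]\\
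&\ge E_{\theta_n}\sum_i a_i\big(u_ie^{u_i}+1-e^{u_i}\big)\ \ge\ G_n .
\end{aligned}\tag{4}$$

The first inequality is $\log z\le z-1$ for $z=Z(\theta_{n+1})/Z(\theta_n)=E_{\theta_n}e^{\delta_n\cdot f}$. The second is convexity of $\exp$, with weight $a_i$ at $u_i$ and the remaining weight at $0$.

Jensen's inequality gives $\log\big(Z_y(\theta)/Z_y(\lambda^{(j)})\big)\ge(\theta-\lambda^{(j)})\cdot E_{\lambda^{(j)}}[f\mid y]$ for $\theta\in\Omega$. Using this in (1) and summing (4), we obtain, for $jK\le n\le(j+1)K$,

$$L(\theta_n)-L(\lambda^{(j)})\ \ge\ (\theta_n-\lambda^{(j)})\cdot\eta-\log\frac{Z(\theta_n)}{Z(\lambda^{(j)})}\ \ge\ \sum_{k=jK}^{n-1}G_k .$$

Taking $n=(j+1)K$ proves monotonicity. Adding over successive M steps gives

$$L(\theta_n)\ \ge\ L(\theta_0)+\sum_{k<n}G_k\qquad\text{for all } n. \tag{5}$$

Second, let $\theta_n\to\lambda^*\in\operatorname{int}\Omega$ along an infinite set $S$ of indices. The left side of (5) is bounded along $S$, so $\sum_k G_k<\infty$ and $G_n\to0$. It follows that $\delta_n\to0$ along $S$. For if some $|\delta_{n,i}|\ge\varepsilon>0$ for infinitely many $n\in S$, then along those indices

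$$G_n\ \ge\ E_{\theta_n}[a_i\psi(\varepsilon w)]\ \longrightarrow\ E_{\lambda^*}[a_i\psi(\varepsilon w)]>0,$$

since the integrand is bounded and is positive wherever $f_i>0$.

Thus $\theta_n\to\lambda^*$ along $S+1$ too. By keeping one residue class modulo $K$ and shifting repeatedly, we may take $S$ to consist of multiples of $K$. (For a limit point of $\{\lambda^{(j)}\}$ no shift is needed.) For $n\in S$, Eq. (3) now reads

$$m_i(\theta_n,\delta_{n,i})=\eta_i(\theta_n).$$

In the limit, $m_i(\lambda^*,0)=\eta_i(\lambda^*)$ for every $i$, so $\lambda^*\in\Gamma$ by (2). ∎

Since $G_n>0$ whenever $\delta_n\ne0$, the increase in $L$ is strict unless $\lambda^{(j)}$ already satisfies the LME constraints.

The word "interior" gives up nothing from [7]. That paper takes the parameter to range over $\mathbb R^N$, and when $\Omega=\mathbb R^N$ every point is interior. In Wu's framework, where level sets are compact and lie in the interior, (5) again makes every limit point interior.

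For general $\Omega$ the word cannot be removed. Take Lebesgue measure on $(0,\infty)$, the feature $f(x)=x$, and the single observation "$x>1$". Then $\Omega=(-\infty,0)$ and $L(\lambda)=\lambda$, so $\Gamma$ is empty. Yet IIS with $K=1$ is the map $\lambda\mapsto\lambda/\sqrt{1-\lambda}$, whose iterates converge to $0$.

## 5 Example Revisited

Return to the mixture of Section 2, with positive observed heights. Here

$$\Omega=\{\beta_k+\gamma_k<0,\ k=1,2\},\qquad w=1+y^2+(y+1)^2,$$

and every $\eta_i$ is finite and positive. For a feature of class $k$, the function $m_i(\theta,t)$ increases continuously from $0$ to $\infty$ on the half-line $t<-(\beta_k+\gamma_k)/2$. So (3) has a unique solution, which lies on this half-line, and the updated value of $\beta_k+\gamma_k$ is again negative. LME-EM with IIS is therefore defined from every starting point in $\Omega$.

Suppose that a subsequence converged to a point of $\mathbb R^6\setminus\Omega$. Along it, $Z$ would tend to infinity by Fatou's lemma, while each $Z_y$, a sum of two exponentials, would stay bounded. Then $L\to-\infty$, contradicting (5). Since $\Omega$ is open, the theorem shows that every limit point is a Gaussian mixture satisfying the LME constraints, although no nonempty level set is compact.

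## 6 Conclusion

For nonnegative features, the convergence theorem for LME-EM follows from inequality (5) and continuity at the limit point. The inequality gives monotonicity and forces the steps to vanish near any interior limit point, where the update equation then becomes the LME constraint. Like the original theorem, the result does not assert that limit points exist or that they are local maxima.

A natural next question is how the argument adapts to inexact solutions of (3), such as those computed by sampling, and to updates based on other Bregman distances [1].
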